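# Cross-Layer Spectral Pruning: Compressing depth and width via conditional degrees of freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spectral-Pruning theorem of Suzuki et al. bounds the width to which each layer of a trained network can be pruned in terms of the degree of freedom of that layer. Every layer is paid for separately, so the size of the compressed network grows with the original depth. We show how to remove this dependence. We define the *conditional degree of freedom* of a layer, which discounts what earlier layers have already computed. A one-pass algorithm then keeps an expected number of nodes that is, to leading order, at most the sum of these quantities. This sum never exceeds the sum of the ordinary degrees of freedom, can be polynomially smaller, and is controlled by the joint spectrum of all nodes. Skip connections are allowed. Under eigenvalue decay $j^{-1/s}$, we reach error $\epsilon$ with depth $O(\log(1/\epsilon))$ and $O(\epsilon^{-2s})$ nodes in total, whatever the original depth and width. This holds for residual networks of bounded total weight whose joint spectrum has that decay. For $s>1/4$, it also holds up to logarithms in the normalized model of Suzuki et al., where decay is needed only layer by layer. The exponent $2s$ is optimal among ReLU networks of every architecture.

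## 1 Introduction

Trained neural networks are often far larger than the functions they compute require, in depth as well as in width. Pruning makes them cheaper to run, and a theory of pruning should say which measurable quantity determines the size that can be reached.

Suzuki et al. [20] answered this question for the width. Their model has $L$ layers and a row-wise norm constraint that implies $\|W_\ell\|_F\le R$ for each weight matrix. Let $\hat\Sigma_\ell$ be the non-centered empirical covariance of the nodes in layer $\ell$, and let $\hat N_\ell(\lambda)=\mathrm{Tr}[\hat\Sigma_\ell(\hat\Sigma_\ell+\lambda I)^{-1}]$ be its *degree of freedom*. Their Theorem 1 compresses a trained network $\hat f$ to a network $f^\sharp$ whose widths and error are

$$
m^\sharp_\ell\approx5\hat N_\ell(\lambda_\ell)\log\big(80\hat N_\ell(\lambda_\ell)\big),\qquad
\|\hat f-f^\sharp\|_n\lesssim\sum_{\ell=2}^L(\sqrt{\hat c}\,R)^{L-\ell+1}\sqrt{\lambda_\ell},
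\tag{1}
$$

where $\hat c$ is a universal constant.

Even with the logarithm and $\hat c$ removed, a result of this form costs $\sum_\ell\hat N_\ell(\lambda_\ell)$ nodes and keeps all $L$ layers. A feature that occurs in a hundred layers is charged a hundred times. Moreover, the method of [20] was designed with skip connections in mind, but (1) does not cover them.

In this paper we prune across layers. There are three contributions.

- We replace $\hat N_\ell$ by a conditional degree of freedom, which is never larger, with leading constant one. The theorem allows skip connections and any 1-Lipschitz activation (Theorem 1).
- We obtain compressed networks of logarithmic depth whose size is bounded independently of $L$, both in the model of [20] (Theorem 2) and for residual networks (Theorem 3).
- We show that the resulting exponent cannot be improved by changing the architecture (Theorem 4).

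## 2 Compression problem and its algorithm

Fix inputs $x_1,\dots,x_n\in\mathbb R^{d_x}$. For a vector-valued function $g$, put $\|g\|_n^2=\frac1n\sum_i\|g(x_i)\|^2$. Let $H$ be the Hilbert space of real functions on the sample with this norm. Projections in $H$ act on vector-valued functions coordinate by coordinate.

The trained network starts from a state $h_1$ that is an affine function of $x$. It computes

$$
\phi_\ell=\eta(V_\ell h_{\ell-1}+a_\ell),\qquad h_\ell=S_\ell h_{\ell-1}+W_\ell\phi_\ell+b_\ell\qquad(\ell=2,\dots,L),
\tag{2}
$$

and outputs $\hat f=h_L$. The activation $\eta$ acts coordinatewise, and $a_\ell,b_\ell$ are affine functions of $x$. The coordinates of $\phi_\ell$ are the *nodes* of layer $\ell$. Any acyclic wiring fits (2), since the state can carry whatever is needed later. Two cases matter most.

- A *plain* network has $S_\ell=0$, $V_\ell=I$, $a_\ell=0$ and constant $b_\ell$. This is the architecture of [20].
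- A *residual* network has $S_\ell=I$.

By a *network with $k$ nodes* we mean a sequence of $k$ functions, each obtained by applying $\eta$ to an affine function of $x$ and the preceding ones. Its output is an affine function of $x$ and the nodes. Its depth is the length of the longest chain of nodes. As in (1), we measure size by the number of nodes.

### 2.1 Cross-layer compression algorithm

We maintain the linear span of all nodes kept so far, in whichever layer they occurred. A new node is useful only through its residual against this span. We therefore select nodes using the covariance of their residuals, and we recover each state by least squares from the whole span. A layer from which nothing is selected disappears.

### 2.2 Description of the procedure

Fix $\lambda_2,\dots,\lambda_L>0$. Let $\mathcal H_1\subset H$ be the space of affine functions of $x$. Write $P_\ell$ for the orthogonal projection onto $\mathcal H_\ell$, and set $P_\ell^\perp=I-P_\ell$ and $\tilde h_\ell=P_\ell h_\ell$. For $\ell=2,\dots,L$:

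1. Compute the candidate nodes $\tilde\phi_\ell=\eta(V_\ell\tilde h_{\ell-1}+a_\ell)$.
2. Let $Q$ be the Gram matrix of the coordinates of $\lambda_\ell^{-1/2}P_{\ell-1}^\perp\tilde\phi_\ell$. Draw a possibly empty index set $J_\ell$ with $\Pr(J_\ell=J)=\det Q_{J,J}/\det(I+Q)$.
3. Set $\mathcal H_\ell=\mathcal H_{\ell-1}+\mathrm{span}\{\tilde\phi_{\ell,j}:j\in J_\ell\}$.

The output $f^\sharp=\tilde h_L$ is a network with $K=\sum_\ell|J_\ell|$ nodes, whose weights come from the least-squares coefficients. Step 2 samples a determinantal point process, which takes polynomial time [15].

## 3 Compression accuracy analysis and depth-free bounds

The following condition is in force throughout. Scale invariance, which [20] also assumes, is used only where we specify ReLU.

**Assumption 1.** The activation $\eta:\mathbb R\to\mathbb R$ is 1-Lipschitz.

### 3.1 Analysis of the approximation error

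Stack the normalized nodes of the trained network as $v=(\lambda_\ell^{-1/2}\phi_\ell)_{\ell=2}^L$. Let $G$ be their Gram matrix, and let $G_{\le\ell}$ be its restriction to layers $2,\dots,\ell$. We define the *conditional degree of freedom* by

$$
N^{\rm c}_\ell=\mathrm{Tr}\,\big[G_{\le\ell}(I+G_{\le\ell})^{-1}\big]_{\ell\ell},\qquad N^{\rm c}=\sum_{\ell=2}^LN^{\rm c}_\ell,
$$

where $[\cdot]_{\ell\ell}$ is the diagonal block of layer $\ell$.

Let $\rho_\ell$ be a Lipschitz constant of the map $h_{\ell-1}\mapsto h_\ell$, valid for each fixed $x$. One may take $\rho_\ell=\|S_\ell\|_{\rm op}+\|W_\ell\|_{\rm op}\|V_\ell\|_{\rm op}$. Define

$$
e_1=0,\qquad e_\ell^2=\rho_\ell^2e_{\ell-1}^2+\lambda_\ell\|W_\ell\|_F^2,\qquad
\Gamma^2=\sum_{\ell=2}^L\frac{\|V_\ell\|_{\rm op}^2\,e_{\ell-1}^2}{\lambda_\ell}.
$$

**Theorem 1** (Compression rate via conditional degree of freedom). *For every network of the form (2), the algorithm satisfies*

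$$
\mathrm E\|h_\ell-\tilde h_\ell\|_n^2\le e_\ell^2\quad(1\le\ell\le L),\qquad
\mathrm EK\le\big(\sqrt{N^{\rm c}}+\Gamma\big)^2.
\tag{3}
$$

*In particular, some outcome has $\|\hat f-f^\sharp\|_n^2\le2e_L^2$ and $K\le4(N^{\rm c}+\Gamma^2)$. Furthermore,*

$$
N^{\rm c}_\ell\le\hat N_\ell(\lambda_\ell)\quad(2\le\ell\le L),\qquad N^{\rm c}\le\log\det(I+G).
\tag{4}
$$

Appendix A contains the proof. The quantity $\Gamma$ does not change when all $\lambda_\ell$ are multiplied by a common factor. As the accuracy increases and $N^{\rm c}$ grows, the bound on $\mathrm EK$ is therefore $(1+o(1))N^{\rm c}$.

Theorem 1 also recovers the error bound in (1) at every accuracy. For a plain network with $\|W_\ell\|_F\le R$, successively replace $\lambda_\ell$ by $\max\{\lambda_\ell,e_{\ell-1}^2\}$. Then $\Gamma^2\le L$ and $e_\ell^2\le2R^2e_{\ell-1}^2+R^2\lambda_\ell$. This gives the error in (1) with $\hat c=2$, using at most $4\sum_\ell\hat N_\ell(\lambda_\ell)+4L$ nodes.

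**Joint spectrum.** The main gain is the second inequality in (4). Let $\hat\Sigma$ be the covariance of all nodes of all layers, and let $\hat N(\lambda)=\mathrm{Tr}[\hat\Sigma(\hat\Sigma+\lambda I)^{-1}]$. Eigenvalue decay of order $j^{-1/s}$, with $0<s<1$, corresponds to

$$
\hat N(\lambda)\le c_0\lambda^{-s}\qquad(\lambda>0).
\tag{5}
$$

If (5) holds and all $\lambda_\ell$ equal $\lambda$, then

$$
N^{\rm c}\le\log\det(I+\hat\Sigma/\lambda)=\int_\lambda^\infty\hat N(t)\,\frac{dt}{t}\le\frac{c_0}{s}\lambda^{-s}.
\tag{6}
$$

Up to the factor $1/s$, this is the bound we would have if all nodes were in a single layer.

### 3.2 Depth-free bound for the norm-constrained model

For a very deep plain network, $\Gamma$ grows with $L$, and decay in each layer does not imply (5) with a constant independent of $L$. The Frobenius constraint compensates for both problems, because it makes the spectra of all but the first few layers irrelevant.

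**Theorem 2** (Depth-free compression of plain networks). *For every $\gamma>0$ there is a constant $C_\gamma$ with the following property. Let $\hat f$ be a plain ReLU network of any depth and widths, with scalar output, $\|W_\ell\|_F\le1$ for $\ell\ge2$, and $\max_i\|h_1(x_i)\|\le1$. For every $0<\epsilon\le1/2$ there are an integer $L_0\le C_\gamma\log(1/\epsilon)$ and a ReLU network $f^\sharp$ such that $\|\hat f-f^\sharp\|_n\le\epsilon$, the depth of $f^\sharp$ is at most $C_\gamma\log(1/\epsilon)$, and its number of nodes is at most*

$$
4\sum_{\ell=2}^{\min\{L,L_0\}}N^{\rm c}_\ell+C_\gamma\,\epsilon^{-1/2-\gamma},\qquad\text{where all }\lambda_\ell=\Big(\frac{\epsilon}{4L_0}\Big)^2.
$$

*In particular, suppose that $\hat N_\ell(\lambda)\le c_0\lambda^{-s}$ in each of these first layers, with $s>1/4$. Taking $\gamma=2s-1/2$ gives*

$$
O\big(\epsilon^{-2s}\log^{1+2s}(1/\epsilon)\big)
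$$

*nodes, with a constant that depends only on $c_0$ and $s$.*

See Appendix B for the proof. By comparison, (1) gives a size exponential in $L$ under layerwise decay, and any nonconstant network with the original architecture has at least $L-1$ nodes.

For a general bound $R$, put $D=\max_i\|h_1(x_i)\|$ and divide $h_\ell$ by $DR^{\ell-1}$. The error becomes $DR^{L-1}\epsilon$, which has the same power of $R$ as (1). The theorem is thus most informative when $R$ is close to one.

### 3.3 Depth-free bound for residual networks

**Theorem 3** (Depth-free compression of residual networks). *Let $\hat f$ be a residual network that satisfies (5), $\sum_\ell\|W_\ell\|_F^2\le R^2$ and $\sum_\ell\|V_\ell\|_{\rm op}^2\le R^2$. There is $C=C(R,c_0,s)$ such that, for every $0<\epsilon\le1/2$:*

*(i) for a suitable common $\lambda$, some outcome of the algorithm has error at most $\epsilon$ and at most $C\epsilon^{-2s}$ nodes;*

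*(ii) the same bounds are attained by a network of depth at most $\log_2(1/\epsilon)+C$.*

When the state has a fixed dimension, condition (5) holds automatically.

**Proposition 1.** *Consider a residual ReLU network with states in $\mathbb R^d$, constant $a_\ell$, $b_\ell=0$ and $\max_i\|h_1(x_i)\|\le1$. Suppose that $\sum_\ell\|W_\ell\|_F^2\le R^2$ and $\sum_\ell\|[V_\ell,a_\ell]\|_F^2\le R^2$. Then (5) holds for every sample, with $s=\frac{2d+3}{2d+9}$ and $c_0=c_0(d,R)$.*

Both statements are proved in Appendix C. Together they give error $O(k^{-1/2-3/(2d+3)})$ with $k$ nodes, uniformly in the original depth.

This class separates the conditional and ordinary degrees of freedom polynomially. Suppose that each layer has one node, with second moment of order $1/L$. Then $\sum_\ell\hat N_\ell(\lambda)\asymp\min\{L,1/\lambda\}$. For large $L$ and $\lambda\asymp\epsilon^2$, the layerwise count is of order $\epsilon^{-2}$, whereas $N^{\rm c}=O(\epsilon^{-2+12/(2d+9)})$.

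### 3.4 Lower bound

**Theorem 4** (Optimality of the exponent). *Let $0<s<1$ and $k\ge1$. There are a sample in dimension $4k+4$ and a network $\hat f$ satisfying the hypotheses of Theorem 2, with $L=2$ and $\hat N_2(\lambda)\le\lambda^{-s}$, such that every ReLU network $g$ with $k$ nodes has*

$$
\|\hat f-g\|_n^2\ge\tfrac1{26}(4k+4)^{-1/s}.
$$

*The same function is an output coordinate of a residual network satisfying the hypotheses of Theorem 3 with $R=c_0=1$.*

Appendix D gives the proof. In the worst case over the input dimension, the number of nodes in Theorem 3 is therefore optimal up to a constant. That in Theorem 2 is optimal up to logarithms when $s>1/4$.

## 4 Relation to earlier work

The closest result is Theorem 1 of [20], which builds on Bach's kernel quadrature bound [1]. Suzuki, Abe and Nishimura [21] used layerwise spectra to bound the generalization error of the uncompressed network. For a single layer, the logarithm in (1) is known to be removable by deterministic sparsification [8] or determinantal sampling [9], and we do not claim that as new.

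Determinantal selection of nodes is due to Mariet and Sra [16]. Chee et al. [6] prune by interpolative decomposition. El Halabi et al. [11] analyze the regression of original pre-activations on already pruned layers, which we also use. These methods reconstruct a layer from its own nodes. The recent width-independent compressions of Wang, Wang and Ziyin [22] and Shamir [18] also keep the original depth. To our knowledge, no earlier bound in terms of degrees of freedom gives a total size independent of the depth.

The quantity $N^{\rm c}$ is a block version of a sum of online ridge leverage scores, for which log-determinant bounds are known [5, 7]. Online sampling by residuals appears in [3]. Those bounds refer to the vectors that actually arrive. Here the arriving vectors are altered by earlier pruning decisions, while the bound must refer to the trained network. Lemma 2(ii) makes this transfer, in the spirit of $H^\infty$ estimates for least-squares filters [14].

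Golowich, Rakhlin and Shamir [12] observed that a deep network with bounded Frobenius norms either contracts strongly or has a layer of nearly rank one. Using one such layer, they reduce the effective depth to order $\epsilon^{-2}\log(1/\epsilon)$. Theorem 2 starts from their dichotomy but combines many such layers, which reduces the depth to order $\log(1/\epsilon)$. The proof borrows the shrinking-range quantizer of control theory [4] and the square-root memorization idea of, for example, [23].

For residual networks, E, Ma and Wu [10] proved rates of Monte Carlo type. Theorem 3(ii) uses nested iteration, as in multigrid methods [13]. The packing step in Proposition 1 follows the approach to one hidden layer in [19], where the rate is $k^{-1/2-3/(2d)}$.

## 5 Conclusion

The cost of a layer can be measured conditionally on the layers before it. For norm-bounded plain and residual networks, the original depth can be removed from the compression bound, with an optimal exponent in the number of nodes.

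There are limitations. Our compressed networks use skip connections, so $k$ nodes may carry order $k(k+d_x)$ weights. We prove no analogue of the weight-norm bound in [20], although pseudo-dimension bounds [2] apply to compressed ReLU networks without one. Theorems 2 and 3(ii) build new nodes as well as selecting old ones. We do not know whether the term $\epsilon^{-1/2-\gamma}$ in Theorem 2 is optimal when $s\le1/4$.

## A Proof of Theorem 1

### A.1 Auxiliary lemmas

The first lemma is known (see [9]). We include its short proof.

**Lemma 1.** *Let $r=(r_1,\dots,r_m)\in H^m$ have Gram matrix $Q$. Draw $J$ with probability $\det Q_{J,J}/\det(I+Q)$, and let $\Pi_J$ be the projection onto $\mathrm{span}\{r_j:j\in J\}$. For every $g\in H$,*

$$
\mathrm E\|g-\Pi_Jg\|_n^2=\min_{u\in\mathbb R^m}\big\{\|g-u^\top r\|_n^2+\|u\|^2\big\}.
$$

*Moreover, $\mathrm E|J|=\mathrm E\|r-\Pi_Jr\|_n^2$.*

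*Proof.* Put $p_j=\langle r_j,g\rangle_n$. The product $\det Q_{J,J}\cdot\|g-\Pi_Jg\|_n^2$ is the Gram determinant of $(r_J,g)$. Summing over $J$ gives

$$
\det\begin{pmatrix}I+Q&p\\p^\top&\|g\|_n^2\end{pmatrix}=\det(I+Q)\,\big(\|g\|_n^2-p^\top(I+Q)^{-1}p\big).
$$

The last factor is the stated minimum. Taking $g=r_j$ and summing over $j$ gives $\mathrm E\|r-\Pi_Jr\|_n^2=\mathrm{Tr}[Q(I+Q)^{-1}]$. This is also the derivative at $t=1$ of $\mathrm Et^{|J|}=\det(I+tQ)/\det(I+Q)$. ∎

**Lemma 2.** *Let $A$ be the block lower triangular matrix whose block row $A_{\ell,:}$ is the last block row of $G_{\le\ell}(I+G_{\le\ell})^{-1}$, padded with zeros. Put $y=(I-A)v$. Then:*

*(i) $\|y_\ell\|_n^2+\|A_{\ell,:}\|_F^2=N^{\rm c}_\ell$;*

*(ii) $\|I-A\|_{\rm op}\le1$;*

*(iii) the inequalities (4) hold.*

*Proof.* Fix $\ell$ and put $M=(I+G_{\le\ell})^{-1}$. Block row $\ell$ of $I-A$ is the last block row of $M$, padded with zeros. The left side of (i) is therefore

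$$
\mathrm{Tr}\,[MG_{\le\ell}M+G_{\le\ell}^2M^2]_{\ell\ell}=\mathrm{Tr}\,[G_{\le\ell}M]_{\ell\ell}=N^{\rm c}_\ell.
$$

Let $Z$ be the inverse of the lower triangular Cholesky factor of $I+G$. Then $Z^\top Z=(I+G)^{-1}$, so $\|Z\|_{\rm op}\le1$. By triangularity, $M=Z_{\le\ell}^\top Z_{\le\ell}$, and the last block row of $M$ is $Z_{\ell\ell}^\top Z_{\ell,:}$. Hence

$$
I-A=\mathrm{diag}(Z_{22},\dots,Z_{LL})^\top Z.
$$

Both factors are contractions, which proves (ii).

Finally, $N^{\rm c}_\ell=\mathrm{Tr}[I-M_{\ell\ell}]$. The matrix $(M_{\ell\ell})^{-1}$ is a Schur complement of $I+G_{\le\ell}$, so it is at most $I+G_{\ell\ell}$ in the semidefinite order. This gives $N^{\rm c}_\ell\le\hat N_\ell(\lambda_\ell)$. Since $1-t\le-\log t$, we also have $N^{\rm c}_\ell\le-\log\det M_{\ell\ell}=-2\log\det Z_{\ell\ell}$. These upper bounds sum to $\log\det(I+G)$. ∎

### A.2 Main argument

Put $\tilde v_\ell=\lambda_\ell^{-1/2}\tilde\phi_\ell$, and let $\mathrm E_\ell$ denote expectation over $J_\ell$ given the earlier draws. Apply Lemma 1 with $r=P_{\ell-1}^\perp\tilde v_\ell$, noting that $P_\ell^\perp=(I-\Pi_{J_\ell})P_{\ell-1}^\perp$. For every fixed matrix $U$ and every vector-valued $g$ determined by the earlier draws, we obtain row by row

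$$
\mathrm E_\ell\|P_\ell^\perp(g+U\tilde v_\ell)\|_n^2\le\|P_{\ell-1}^\perp g\|_n^2+\|U\|_F^2.
\tag{7}
$$

The second identity of Lemma 1 gives

$$
\mathrm E_\ell|J_\ell|=\mathrm E_\ell\|P_\ell^\perp\tilde v_\ell\|_n^2.
\tag{8}
$$

**Step 1: the error.** Use (7) with $U=\sqrt{\lambda_\ell}\,W_\ell$ and $g=h_\ell-W_\ell\tilde\phi_\ell$. The coordinates of $S_\ell\tilde h_{\ell-1}+b_\ell$ lie in $\mathcal H_{\ell-1}$, so

$$
\|P_{\ell-1}^\perp g\|_n\le\big\|h_\ell-(S_\ell\tilde h_{\ell-1}+W_\ell\tilde\phi_\ell+b_\ell)\big\|_n\le\rho_\ell\|h_{\ell-1}-\tilde h_{\ell-1}\|_n.
$$

Since $\tilde h_1=h_1$, induction gives the first bound in (3).

**Step 2: the number of nodes.** Put $\delta=\tilde v-v$. By Assumption 1 and Step 1, $\mathrm E\|\delta\|_n^2\le\Gamma^2$. With $A$ and $y$ as in Lemma 2,

$$
\tilde v_\ell=\Big(y_\ell+\sum_{i=2}^\ell A_{\ell i}\tilde v_i\Big)+\big((I-A)\delta\big)_\ell.
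$$

Both $A$ and $y$ are deterministic. We may therefore apply (7) at stages $\ell,\ell-1,\dots,2$, removing one summand each time. By Lemma 2(i),

$$
\mathrm E\Big\|P_\ell^\perp\Big(y_\ell+\sum_{i=2}^\ell A_{\ell i}\tilde v_i\Big)\Big\|_n^2\le\|y_\ell\|_n^2+\|A_{\ell,:}\|_F^2=N^{\rm c}_\ell.
$$

Now (8), Minkowski's inequality and Lemma 2(ii) yield

$$
\sqrt{\mathrm EK}=\Big(\sum_\ell\mathrm E\|P_\ell^\perp\tilde v_\ell\|_n^2\Big)^{1/2}\le\sqrt{N^{\rm c}}+\big(\mathrm E\|(I-A)\delta\|_n^2\big)^{1/2}\le\sqrt{N^{\rm c}}+\Gamma.
$$

**Step 3: one good outcome.** A nonnegative random variable exceeds twice its mean with probability strictly less than $1/2$. For any two such variables, some outcome therefore keeps both within twice their means. Apply this to $K$ and $\|\hat f-f^\sharp\|_n^2$. ∎

## B Proof of Theorem 2

### B.1 Auxiliary lemma

**Lemma 3.** *Every real function $\tau$ on $M$ consecutive integers is computed by a ReLU network with depth at most three and $O(\sqrt M)$ nodes.*

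*Proof.* Let $p=\lceil\sqrt M\rceil$. After shifting and extending $\tau$, assume that it maps $\{0,\dots,p^2-1\}$ into an interval $[0,B]$. Write the argument as $I=pI'+I''$ with $0\le I',I''<p$.

On the integers, each of the $p$ indicators $1[I'=i]$ is a linear combination of four ReLU nodes reading $I$. The numbers $I''$ and $\tau_j=\tau(pI'+j)$, for $0\le j<p$, are linear in $I$ and these indicators. A second layer of $2p$ nodes provides all the values $|I''-j|$. A third layer gives

$$
\tau(I)=\sum_{j=0}^{p-1}\eta\big(\tau_j-B|I''-j|\big).\qquad∎
$$

### B.2 Main argument

Choose an integer $q\ge4$ with $2q+1\le(q/3)^{1+2\gamma}$. Put $r_t=(3/q)^t$, let $T$ be the least integer with $r_T\le\epsilon/2$, and set

$$
T'=\lceil2q^2\log(1/\epsilon)\rceil,\qquad L_0=1+T+T'.
$$

**Step 1: pruning the first layers.** Apply Theorem 1 to the first $\min\{L,L_0\}$ layers, with $\rho_\ell=1$ and the common value $\lambda=(\epsilon/(4L_0))^2$. Then $e_\ell^2\le(\ell-1)\lambda$ and $\Gamma\le L_0$. By (3) and the argument of Step 3 in Appendix A.2, some outcome satisfies

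$$
K\le4\sum_\ell N^{\rm c}_\ell+4L_0^2,\qquad\sum_\ell\|h_\ell-\tilde h_\ell\|_n^2\le L_0^2\lambda=\frac{\epsilon^2}{16},
\tag{9}
$$

where the sums run over these layers. If $L\le L_0$, we are done. Assume from now on that $L>L_0$.

**Step 2: finding thin layers.** Call layer $\ell$ *thin* if the second singular value of $W_\ell$ is at most $1/q$, counting this value as zero if it does not exist. A layer that is not thin has $\|W_\ell\|_{\rm op}^2\le1-q^{-2}$.

If fewer than $T$ of the layers $2,\dots,L_0$ are thin, the map $h_1\mapsto\hat f$ has Lipschitz constant at most $e^{-T'/(2q^2)}\le\epsilon$. Its value at $h_1=0$ is then a constant approximation with error at most $\epsilon$.

Otherwise, choose thin layers $2\le\ell_1<\dots<\ell_T\le L_0$ and put $\ell_0=1$. Let $u_t$ be a top left singular vector of $W_{\ell_t}$.

**Step 3: reading one digit at each thin layer.** Let $\mathrm{rd}$ be the map that clips a real number to $[-q,q]$ and then rounds it toward zero. For each input, we define estimates $z_t$ of $h_{\ell_t}$, starting from $z_0=0$. Let $\bar z_t$ be the image of $z_{t-1}$ under the original layers $\ell_{t-1}+1,\dots,\ell_t$, and set

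$$
D_t=\mathrm{rd}\Big(\frac{q}{r_{t-1}}\,u_t^\top(\tilde h_{\ell_t}-\bar z_t)\Big),\qquad z_t=\bar z_t+\frac{r_{t-1}}{q}D_tu_t.
$$

Define $f^\sharp$ as the image of $z_T$ under all remaining original layers. The vector $z_t$ depends on the input only through the digits $D_1,\dots,D_t$.

**Step 4: the error.** Fix a sample point. Put $d_t=\|h_{\ell_t}-z_t\|$ and $\nu_t=u_t^\top(\tilde h_{\ell_t}-h_{\ell_t})$. All layers are 1-Lipschitz, so $h_{\ell_t}-\bar z_t=W_{\ell_t}\Delta$ for some $\Delta$ with $\|\Delta\|\le d_{t-1}$. Write this vector as $\alpha u_t+w$ with $w\perp u_t$. Then

$$
\alpha^2+\|w\|^2\le d_{t-1}^2,\qquad\|w\|\le d_{t-1}/q.
$$

Let $\beta=r_{t-1}D_t/q$, so that $d_t^2=(\alpha-\beta)^2+\|w\|^2$. The number $\beta$ lies between $0$ and $\alpha+\nu_t$. Hence $|\alpha-\beta|\le\max\{|\alpha|,|\nu_t|\}$, and

$$
d_t^2\le d_{t-1}^2+\nu_t^2.
\tag{10}
$$

If $d_{t-1}\le r_{t-1}$, then $|\alpha|\le r_{t-1}$, so clipping to $[-r_{t-1},r_{t-1}]$ does not move $\alpha+\nu_t$ away from $\alpha$. In that case $|\alpha-\beta|\le|\nu_t|+r_{t-1}/q$, and

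$$
d_t\le|\nu_t|+\tfrac23r_t.
\tag{11}
$$

We have $d_0\le r_0=1$. Either $d_t\le r_t$ for all $t$, or there is a first $t$ with $d_t>r_t$. At that index, (11) gives $d_t\le3|\nu_t|$, and we use (10) afterwards. In both cases,

$$
d_T^2\le r_T^2+9\sum_t\nu_t^2.
$$

Since $|\hat f-f^\sharp|\le d_T$, averaging over the sample and using (9) gives $\|\hat f-f^\sharp\|_n^2\le\epsilon^2/4+9\epsilon^2/16\le\epsilon^2$.

**Step 5: realization by a network.** Encode the digits by $I_0=0$ and $I_t=(2q+1)I_{t-1}+D_t$. This encoding is injective, and $I_t$ lies in a set of $(2q+1)^t$ consecutive integers.

The scalar $u_t^\top\bar z_t$ is a function of $I_{t-1}$, so Lemma 3 computes it. The scalar $u_t^\top\tilde h_{\ell_t}$ is affine in $x$ and the nodes from Step 1. The map $\mathrm{rd}$ is a step function with $2q$ jumps. On the finitely many arguments arising from the sample, it agrees with an affine function of $4q$ ReLU nodes. A last application of Lemma 3 computes $f^\sharp$ from $I_T$.

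The depth is at most $L_0+4T+3$. The table sizes form a geometric series, so the number of added nodes is at most

$$
4qT+C(2q+1)^{T/2}\le4qT+C(q/3)^{T(1/2+\gamma)}\le C_\gamma\epsilon^{-1/2-\gamma}.
$$

Enlarging $C_\gamma$ absorbs the term $4L_0^2$ in (9). The final assertion of the theorem follows from (4). ∎

## C Proofs for residual networks

### C.1 Proof of Theorem 3

**Part (i).** Take $\rho_\ell=1+\|W_\ell\|_{\rm op}\|V_\ell\|_{\rm op}$. By the Cauchy–Schwarz inequality, $\prod_\ell\rho_\ell\le e^{R^2}$. For a common $\lambda$, it follows that

$$
e_\ell^2\le R^2e^{2R^2}\lambda,\qquad\Gamma^2\le R^4e^{2R^2}.
$$

Choose $\lambda=\epsilon^2/(2R^2e^{2R^2})$, and apply Theorem 1 and (6).

**Part (ii).** We rewrite the network as a contracting fixed-point equation and prune its iterates. Stack the nodes as $\phi=(\phi_2,\dots,\phi_L)$. Unrolling (2) gives

$$
\phi=\eta(B\phi+a),\qquad\hat f=W\phi+b.
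$$

Here $a,b$ are affine in $x$, $W=[W_2,\dots,W_L]$, and $B_{\ell i}=V_\ell W_i$ for $i<\ell$. All other blocks of $B$ vanish. The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $\hat\Sigma$ satisfy $j/2\le\hat N(\mu_j)$ whenever $\mu_j>0$. By (5), $\mu_j\le(2c_0/j)^{1/s}$, and hence $\|\phi\|_n\le C$.

Lay consecutive intervals of lengths $p_\ell=\|V_\ell\|_{\rm op}^2+\|W_\ell\|_F^2$ inside $[0,2R^2]$, and call their midpoints $\tau_\ell$. Put $\kappa=32R^2$, and let $\Omega$ be the diagonal matrix with entries $e^{-\kappa\tau_\ell}$ on layer $\ell$. If $i<\ell$ and the points $u,u'$ lie in intervals $\ell,i$ respectively, then $0\le u-u'\le2(\tau_\ell-\tau_i)$. Therefore

$$
\|\Omega B\Omega^{-1}\|_F^2\le\sum_{i<\ell}p_\ell p_i\,e^{-2\kappa(\tau_\ell-\tau_i)}\le\iint_{0\le u'\le u\le2R^2}e^{-\kappa(u-u')}\,du'\,du\le\frac1{16}.
$$

Also $\|\Omega\|_{\rm op}\le1$ and $\|\Omega^{-1}\|_{\rm op}\le C$.

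Consider the following network of the form (2), with $g_1=0$:

$$
\psi_t=\eta(\Omega^{-1}g_{t-1}+a)\ \ (2\le t\le T),\qquad g_t=\Omega B\psi_t\ \ (2\le t<T),\qquad g_T=W\psi_T+b.
$$

Since $\Omega$ is diagonal, the map $g\mapsto\Omega\,\eta(\Omega^{-1}g+a)$ is 1-Lipschitz. Each layer $t<T$ thus has Lipschitz constant $1/4$ and fixed point $\Omega B\phi$. It follows that $\|\psi_t-\phi\|_n\le C4^{-t}$ and $\|g_T-\hat f\|_n\le C4^{-T}$.

Apply Theorem 1 to this network with $\lambda_t=4^{-t}$. As $\|\Omega B\|_F\le1/4$, induction gives $e_t^2\le4^{-t}$ for $t<T$. Consequently $e_T^2\le C4^{-T}$ and $\Gamma^2\le CT$.

The degree of freedom of a vector of nodes $\psi$ at level $\lambda$ equals

$$
\min_U\big\{\lambda^{-1}\|(I-U)\psi\|_n^2+\|U\|_F^2\big\}.
$$

The minimizer for $\phi$ is $U=\hat\Sigma(\hat\Sigma+\lambda I)^{-1}$, and it satisfies $\|I-U\|_{\rm op}\le1$. Using this $U$ for $\psi_t$ bounds the degree of freedom of layer $t$ by

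$$
2\hat N(\lambda_t)+2\lambda_t^{-1}\|\psi_t-\phi\|_n^2\le C4^{ts}.
$$

Theorem 1 and (4) now give a network with depth less than $T$, at most $C4^{Ts}$ nodes and error at most $C2^{-T}$. Take $T=\lceil\log_2(C/\epsilon)\rceil$ with $C$ sufficiently large. ∎

### C.2 Proof of Proposition 1

Constants here depend only on $d$ and $R$. We use the packing lemma [17, Lemma 5.14]: if a set system cuts out $O(m^d)$ subsets of every $m$-point set, then a subfamily whose pairwise symmetric differences have probability greater than $\delta$ has $O(\delta^{-d})$ members. The statement for finite samples passes to any probability measure by the law of large numbers. It applies to homogeneous halfspaces in $\mathbb R^{d+1}$.

Put $\bar h_\ell=(h_\ell,1)$ and $\beta_\ell=\|W_\ell\|_F\|[V_\ell,a_\ell]\|_F$, so that $\sum_\ell\beta_\ell\le R^2$. At each sample point, $\|\bar h_\ell-\bar h_{\ell-1}\|\le\beta_\ell\|\bar h_{\ell-1}\|$. Hence $\|\bar h_\ell\|\le\sqrt2e^{R^2}$.

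Fix $0<\delta\le1$, and group the indices $\ell$ by the value of $\lfloor\delta^{-3/2}\sum_{i\le\ell}\beta_i\rfloor$. There are at most $C\delta^{-3/2}$ groups. Each state differs pointwise from the first state $\bar h$ of its group by at most $C\delta^{3/2}$.

For each such $\bar h$, take the average of its empirical distribution and the uniform distribution on the unit sphere. Choose a maximal $\delta$-separated family of homogeneous halfspaces for this measure, and let $\Theta$ be its set of unit normals. Then $|\Theta|\le C\delta^{-d}$.

By maximality, every unit vector $\theta$ has some $\theta'\in\Theta$ within angle $2\pi\delta$ such that $1[\theta^\top\bar h>0]$ and $1[\theta'^\top\bar h>0]$ differ on at most a fraction $2\delta$ of the sample. Where they differ, $|\theta^\top\bar h|\le|(\theta-\theta')^\top\bar h|\le C\delta$. Thus, for every state $\bar h_\ell$ in the group,

$$
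\big\|\eta(\theta^\top\bar h_\ell)-1[\theta'^\top\bar h>0]\,\theta^\top\bar h\big\|_n^2\le C\delta^3.
$$

The coordinates of the functions $1[\theta'^\top\bar h>0]\,\bar h$, over all groups and all $\theta'$, span a space of dimension at most $C\delta^{-d-3/2}$. Each node is a nonnegative multiple of some $\eta(\theta^\top\bar h_\ell)$, and the squared multipliers sum to at most $R^2$. The total squared distance of the nodes from this space is therefore at most $C\delta^3$. This also bounds the sum of the eigenvalues of $\hat\Sigma$ beyond that dimension, so

$$
\hat N(\lambda)\le C\delta^{-d-3/2}+C\delta^3/\lambda.
$$

For $\lambda\le1$, choose $\delta=\lambda^{2/(2d+9)}$. For $\lambda>1$, use $\hat N(\lambda)\le\mathrm{Tr}\,\hat\Sigma/\lambda\le C/\lambda$. ∎

## D Proof of Theorem 4

Put $m=4k+4$ and $c=m^{-1/(2s)}$. Let $\sigma_j$ be $1$ on the first half of the coordinates and $-1$ on the second half. Let $X$ be uniform on the sphere of radius $\sqrt m$ in $\mathbb R^m$, and define

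$$
h_1(x)=cx,\qquad\hat f(x)=\frac1{\sqrt m}\sum_{j=1}^m\sigma_j\,\eta(cx_j).
$$

On this sphere, $\|h_1\|^2=mc^2\le1$ and $|\hat f|\le1$. For every sample from the sphere,

$$
\hat N_2(\lambda)\le m\min\{1,c^2/\lambda\}\le m(c^2/\lambda)^s=\lambda^{-s}.
$$

For the residual version, start from the state $(x,0)$, take $V_2=[cI,0]$, and add the sum above to the last coordinate.

Let $g$ be a network with $k$ nodes, clipped to $[-1,1]$. Clipping does not increase its error. The function $g$ depends on $x$ only through $k+1$ linear forms, one for each node and one for the output. Each half of the coordinates spans a space of dimension $2k+2$. These two spaces therefore contain subspaces $E_+$ and $E_-$, respectively, of dimension $k+1$ on which all the forms vanish.

Let $B$ be the projection onto $E_+$ minus the projection onto $E_-$, and put $\psi(x)=x^\top Bx$. Take an orthogonal map that exchanges $E_+$ and $E_-$ and fixes the orthogonal complement of their sum. It preserves $g$ and changes the sign of $\psi$. Hence $\mathrm E[g(X)\psi(X)]=0$, and the Cauchy–Schwarz inequality gives

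$$
\mathrm E\big(\hat f(X)-g(X)\big)^2\ge\frac{\big(\mathrm E[\hat f(X)\psi(X)]\big)^2}{\mathrm E\,\psi(X)^2}.
\tag{12}
$$

Let $Y$ be a standard Gaussian vector in $\mathbb R^m$. Since $\mathrm{Tr}\,B=0$,

$$
\mathrm E[\eta(Y_j)\psi(Y)]=\frac{B_{jj}}{\sqrt{2\pi}},\qquad\mathrm E\,\psi(Y)^2=2\|B\|_F^2=m.
$$

Also $\sum_j\sigma_jB_{jj}=m/2$. The ratio in (12), with $Y$ in place of $X$, is therefore $c^2/(8\pi)$.

Write $Y=\xi X$, with $\xi\ge0$ independent of $X$ and $\mathrm E\xi^2=1$. By homogeneity, the ratio for $X$ equals the ratio for $Y$ multiplied by $\mathrm E\xi^4/(\mathrm E\xi^3)^2\ge1$. Every such $g$ thus has population squared error at least $c^2/(8\pi)$.

Clipped ReLU networks with $k$ nodes form a bounded class of finite pseudo-dimension [2], so their empirical errors converge uniformly to their population errors. Since $8\pi<26$, some finite sample gives $\|\hat f-g\|_n^2\ge c^2/26$ for all $g$ simultaneously. ∎
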